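# Sub-Exponential Covariates Are the Computational Limit of Robust Sparse Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the failure probability of a polynomial-time method can be in sparse linear regression, when the noise has only a conditional variance and the covariates have tails $\exp(-z^\alpha)$, $0<\alpha\le1$. For sparsity $s$ and failure probability $e^{-t}$, the statistical complexity is $s+t$ for every $\alpha$, up to logarithms. We construct a polynomial-time procedure whose complexity is $s+t+(ts^{1-\alpha})^{2/(3-\alpha)}$. It recovers the support exactly, with no incoherence condition, under a beta-min condition that is optimal at high confidence. Under the bipartite planted clique conjecture, the extra term is necessary for estimation and for finding half of the support. It is also necessary for exact selection at any polynomial signal strength, under a second conjecture for which we prove a low-degree lower bound. Under these conjectures, efficient methods attain the statistically optimal confidence precisely when $\alpha=1$.

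## 1 Introduction

Consider $n$ independent copies $(y_i,x_i)$ of a pair satisfying
$$y=x^\top\beta^*+\varepsilon,\qquad \mathbb E(\varepsilon\mid x)=0,\qquad \mathbb E(\varepsilon^2\mid x)\le\sigma^2, \tag{1}$$
where $\beta^*\in\mathbb R^d$ has a support $\mathcal S$ of size at most $s$. The noise may be skewed and heteroscedastic.

Pan, Sun and Zhou (2021) analyzed iteratively reweighted $\ell_1$-penalized Huber regression in this model. For sub-exponential covariates, it attains the oracle rate with probability $1-3e^{-t}$ provided that
$$n\gtrsim s\log d+t,\qquad \|\beta^*_{\mathcal S}\|_{\min}\gtrsim\sigma\sqrt{(\log d+t)/n}. \tag{2}$$
The sparsity and the confidence parameter enter additively, so the failure probability can be exponentially small in $n$. Their exact selection result needs sub-Gaussian covariates, more noise moments, and a sample size at least nearly quadratic in $s+t$. They asked whether an efficient, selection-consistent procedure can also tolerate heavy-tailed or contaminated covariates, as median-of-means methods do.

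We address the heavy-tailed part of this question. For covariates with tails $\exp(-z^\alpha)$, the answer is governed by
$$\Delta=\Delta_\alpha(s,t)=s+t+\big(t\,s^{1-\alpha}\big)^{2/(3-\alpha)}. \tag{3}$$
If $\alpha=1$, then $\Delta\asymp s+t$. If $\alpha<1$, the last term dominates for $s^{(1+\alpha)/2}\ll t\ll s^2$. Up to logarithmic factors, our results are as follows.

1. With $n\gtrsim\Delta$, a polynomial-time procedure has error $\sigma\sqrt{\Delta/n}$, and it recovers $\mathcal S$ under the beta-min condition in (2). Without a time constraint, $s+t$ replaces $\Delta$ (Theorems 1 and 2).
2. Under the bipartite planted clique conjecture, no efficient estimator improves on $\sigma\sqrt{\Delta/n}$ by a power of $s$ (Theorem 3).
3. For strong signals and $s\ll n\ll s^2$, the optimal probability of a selection error is $\exp(-n)$. Under Conjecture 2 below, the optimum in polynomial time is $\exp\{-n(\sqrt n/s)^{1-\alpha}\}$ (Theorem 4 and Corollary 1).

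A heuristic explains the threshold. To cancel a unit signal carried by $n$ observations, it takes $n/L$ leverage points of size $L$. An uncontaminated sample contains such points with probability about $\exp(-nL^{\alpha-1})$. When $\alpha=1$, this does not depend on $L$. When $\alpha<1$, large $L$ is more likely, and a polynomial-time method cannot locate the points until $L$ reaches $s/\sqrt n$.

### 1.1 Related literature

**Median-of-means.** Lugosi and Mendelson (2019) and Lecué and Lerasle (2020) obtain exponential confidence in sparse regression under weak moment conditions, with estimators not known to be efficiently computable. Robustifying each gradient coordinate is efficient (see, e.g., Zhou et al., 2026), but coordinatewise bounds lead to the product $s(\log d+t)$. Cherapanamjeri et al. (2020) asked whether high confidence under heavy tails can conflict with efficiency.

**Semidefinite reweighting.** Balakrishnan et al. (2017) used a relaxation of sparse principal components to downweight observations. Diakonikolas et al. (2022) obtained the complexity $s^2\log d+t$ for heavy-tailed sparse means. The regression methods of Sasai and Fujisawa (2024) and Liu and Novikov (2024) also need sample sizes at least quadratic in $s$. We borrow the relaxation, together with the principle that deleting $O(t)$ observations restores regularity (Diakonikolas, Kane and Pensia, 2020). Our selection stage combines forward regression (Zhang, 2011) with debiasing (Zhang and Zhang, 2014).

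**Lower bounds.** Diakonikolas, Kane and Stewart (2017) and Brennan and Bresler (2020) proved barriers for contaminated data. Our reduction starts with the Gaussianization of Ma and Wu (2015) and a variant of the rotations of Brennan and Bresler. Change of measure is a standard tool at high confidence (Devroye et al., 2016), and Georgiev and Hopkins (2022) used a related transfer for private estimators. Here the reduction must respect the tail index and produce an exactly linear conditional mean.

### 1.2 Notation

We write $\ell_\tau$ for the Huber loss and $\psi_\tau=\ell_\tau'$ for clipping to $[-\tau,\tau]$. Thus $|z-\psi_\tau(z)|\le z^2/\tau$. Let $\Sigma=\mathbb E xx^\top$ and $\|u\|_\Sigma^2=u^\top\Sigma u$, and let $\|u\|_{\min}$ be the smallest absolute entry of $u$. For a compact set $\mathcal M$ of positive semidefinite matrices, put $\|Y\|_{\mathcal M}=\max_{M\in\mathcal M}\operatorname{tr}(YM)$. Unless stated otherwise, constants $C$ and those hidden in $\lesssim$ depend only on $(\alpha,\sigma_x,\rho_l)$ below. Algorithms may be randomized and use real arithmetic.

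## 2 Reweighted Huber Estimation under Heavy-Tailed Designs

**Condition 1.** Model (1) holds with $\|\beta^*\|_2\le R$, where $R\ge\sigma$. Moreover, $\lambda_{\min}(\Sigma)\ge\rho_l>0$, and for some $\alpha\in(0,1]$,
$$\mathbb E\exp\{(|u^\top x|/\sigma_x)^\alpha\}\le2\quad\text{for all unit vectors }u.$$

The parameters in Condition 1, including $s$ and $\sigma$, are treated as known. The condition implies $\lambda_{\max}(\Sigma)\le\rho_u$ for a constant $\rho_u$. Throughout, $n,d\ge3$, $t\ge1$ and $\Lambda=\log(ndR/\sigma)$.

Put $B=C\Lambda^{1/\alpha}$, and replace $(y_i,x_i)$ by $(0,0)$ whenever $\|x_i\|_\infty>B$. This event has probability at most $2d\exp\{-(B/\sigma_x)^\alpha\}$. By the Cauchy–Schwarz inequality, the new data satisfy Condition 1 with $\rho_l/2$ when $C$ is large. In the upper bounds we therefore assume $\|x\|_\infty\le B$.

### 2.1 Contraction by reweighting the observations

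Set
$$D=(B\Lambda)^2\Delta,\qquad K=1+s/\sqrt\Delta,\qquad \mathcal M=\Big\{M\succeq0:\operatorname{tr}M\le1,\ \sum_{j,k}|M_{jk}|\le2s\Big\}.$$
Since $ts^{1-\alpha}\le\Delta^{(3-\alpha)/2}$, we have
$$tK^{1-\alpha}\le2\Delta. \tag{4}$$

One step takes an $s$-sparse center $b$, a radius $r$ and $N$ fresh observations. With $\sigma_r=\sigma+r$, $\tau=\sigma_r\sqrt{N/D}$ and a constant $\kappa$, define
$$\xi_i=\psi_\tau(y_i-x_i^\top b),\qquad \omega_i=\kappa r+|\xi_i|,\qquad f_i(u)=\ell_{\kappa r}(x_i^\top u)-\xi_i\,x_i^\top u.$$
The admissible increments and weights are
$$\mathcal U=\{u:\|u\|_2\le r,\ \|u\|_1\le\sqrt{2s}\,r\},$$
$$\mathcal W=\Big\{w\in[0,1]^N:\sum_i(1-w_i)\le C_0D,\ \Big\|\sum_iw_i\omega_i^2x_ix_i^\top\Big\|_{\mathcal M}\le C_0N\sigma_r^2K\Big\}.$$
Compute $\hat u$ by solving
$$\min_{u\in\mathcal U}\Phi(u),\qquad \Phi(u)=\max_{w\in\mathcal W}\sum_iw_if_i(u), \tag{5}$$
to additive accuracy $\tau rD$. Take $\hat u=0$ if $\mathcal W$ is empty. The update $b^+$ keeps the $s$ entries of $b+\hat u$ that are largest in absolute value.

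The function $\Phi$ is convex and is evaluated by semidefinite programming. Hence the step takes polynomial time.

**Proposition 1.** Under Condition 1, there are constants $\kappa,C_0,C_1$ with the following property. If $N\ge C_1^2D$, $r\ge C_1\sigma\sqrt{D/N}$ and $\|b-\beta^*\|_2\le r$, then $\|b^+-\beta^*\|_2\le r/2$ with probability at least $1-e^{-t-2\Lambda}$.

Iterating from $b=0$ and $r=R$ gives the first result.

**Theorem 1.** Assume Condition 1 and $n\ge C\Lambda^{3+2/\alpha}\Delta$. There is a polynomial-time, $s$-sparse estimator such that, with probability at least $1-e^{-t}$,
$$\|\hat\beta-\beta^*\|_2\le C\sigma\sqrt{\Lambda^{3+2/\alpha}\Delta/n}.$$
Without the time constraint, the statement holds with $s+t$ in place of $\Delta$.

**Remark 1.** The maximum in (5) makes the analysis asymmetric. To bound $\Phi$ from below, we may choose separate weights for each $u$. An upper bound is needed only at the fixed point $\beta^*-b$. The tail condition is used in that single direction, so the loss $K^{1-\alpha}$ multiplies $t$ but not $s\log d$.

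### 2.2 Tightening and exact selection

For $A\subseteq[d]$, let $\beta^A$ minimize $\|\beta-\beta^*\|_\Sigma^2$ over vectors supported on $A$, and let $\mu(A)$ be the minimum. We first estimate one coefficient $\beta_j^A$, $j\in A$, from $m\le n$ fresh observations and a pilot $b$ supported on $A$. The confidence parameter is $t'$.

Divide half of the observations into $J_0=\lceil C\log n\rceil$ blocks of size $m_1$, and start from $u_0=0\in\mathbb R^A$. On block $l$, form $z_i=x_{i,A}x_{i,A}^\top u_l$. By semidefinite programming, find $w\in[0,1]^{m_1}$ such that
$$\sum_i(1-w_i)\le Ct',\qquad \Big\|\sum_iw_iz_iz_i^\top\Big\|_2\le Cm_1, \tag{6}$$
taking $w=0$ if there is none. Then set
$$u_{l+1}=u_l+\rho_u^{-1}\Big(e_j-m_1^{-1}\sum_iw_iz_i\Big).$$
The estimate $\hat\theta$ is $b_j$ plus the median-of-means of $(x_{i,A}^\top u_{J_0})(y_i-x_i^\top b)$ over the other half.

**Proposition 2.** Assume Condition 1, $\|b-\beta^*\|_2\le\sigma/\sqrt{\log n}$, $t'\ge\log n$ and $m\ge C(|A|B^4\Lambda+t')\log n$. With probability at least $1-e^{-t'}$,
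$$|\hat\theta-\beta_j^A|\le C\sigma\sqrt{t'/m}.$$

The set $A$ need not contain $\mathcal S$, and the bound has no remainder of order $|A|/m$. These estimates drive a forward step, whose analysis is deterministic.

**Proposition 3.** Suppose $|\hat\theta_j-\beta_j^{A\cup\{j\}}|\le\lambda$ for all $j\notin A$, and $\|\beta^*_{\mathcal S}\|_{\min}\ge4\lambda\rho_u/\rho_l$. Form $A^+$ by adding the $s$ indices outside $A$ with the largest $|\hat\theta_j|$, or all of them if fewer remain. Then
$$\mu(A^+)\le\{1-(\rho_l/\rho_u)^4/4\}\,\mu(A).$$

**Theorem 2.** Assume Condition 1 and
$$n\ge C\Lambda^{4+4/\alpha}\Delta,\qquad \|\beta^*_{\mathcal S}\|_{\min}\ge C\sigma\sqrt{\frac{t+\log n\,\log(nd)}{n}}.$$
There is a polynomial-time selector with $\mathbb P(\hat{\mathcal S}=\mathcal S)\ge1-e^{-t}$. Without the time constraint, the statement holds with $s+t$ in place of $\Delta$.

On this event, any estimator refitted on $\hat{\mathcal S}$ equals its oracle version. For $t\ge\log n\log(nd)$, the beta-min condition is the one in (2), and it is optimal up to a constant (Section C.5).

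## 3 Computational Lower Bounds

In this section the class is given by Condition 1 with $\sigma_x\ge6^{1/\alpha}$ and $\rho_l\le1/2$. Limits are taken as $s\to\infty$.

### 3.1 Estimation and approximate selection

We say that a test distinguishes two laws if the sum of its error probabilities tends to zero. The following is the bipartite case of Conjecture 2.3 in Brennan and Bresler (2020).

**Conjecture 1.** Let $N$ and $d$ be polynomially related, $k=o(\sqrt N)$ and $s=o(\sqrt d)$. No polynomial-time test distinguishes a uniform matrix in $\{0,1\}^{N\times d}$ from one in which a uniformly chosen $k\times s$ submatrix has been set to one.

**Theorem 3.** Assume Conjecture 1. Fix $\alpha<1$, $(1+\alpha)/2<\gamma<2$ and $\eta>0$. Let $t=s^\gamma$, and let $n\ge\Delta$ and $d\ge s^3$ be polynomially bounded in $s$. No polynomial-time procedure achieves either of the following with probability at least $1-e^{-t}$, uniformly over the class and for all large $s$.

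(i) It returns $\hat\beta$ with $\|\hat\beta-\beta^*\|_2\le s^{-\eta}\sigma\sqrt{\Delta/n}$.

(ii) It returns $s$ indices that contain half of $\mathcal S$, whenever $|\mathcal S|=s$ and $\|\beta^*_{\mathcal S}\|_{\min}\ge s^{-\eta}\sigma\sqrt{\Delta/(ns)}$.

For other values of $\gamma$, we have $\Delta\asymp s+t$, which is already the rate for Gaussian data. For small $\eta$, Theorem 2 recovers the support of the laws used in the proof with probability tending to one. The obstruction therefore concerns only the level of confidence.

### 3.2 Exact selection with strong signals

Theorem 3 leaves open whether very strong signals remove the barrier. For this regime we use a different testing problem. Let $\mathcal S$ be a uniform $s$-subset of $[d]$ and put $v=\mathbf 1_{\mathcal S}/\sqrt s$. Under $\mathbb P_0$, the vectors $z_1,\dots,z_n$ are independent $\mathsf N(0,I_d)$. Under $\mathbb P_1$,
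$$z_i=\theta_iv+(I-vv^\top)g_i,\qquad \theta_i=1-LJ_i+\nu U_i. \tag{7}$$
Here $g_i\sim\mathsf N(0,I_d)$, $J_i\sim\mathrm{Bernoulli}(1/L)$ and $U_i\sim\mathrm{Unif}[-1,1]$ are all independent.

**Proposition 4.** Let $4\le L\le\sqrt n/4$, $0\le\nu\le1$ and $d\ge s^2$. Every polynomial $f$ of degree at most $s/(2L\sqrt n)$ satisfies
$$(\mathbb E_1f-\mathbb E_0f)^2\le C\,(s^2/d)\operatorname{Var}_0f$$
for an absolute constant $C$.

**Conjecture 2.** Fix $\gamma\in(1,2)$, $\eta\in(0,1-\gamma/2)$ and $A_0\ge1$. If $n\asymp s^\gamma$, $L\asymp s^{1-\eta}/\sqrt n$, $d=s^3$ and $\nu=d^{-A_0}$, then no polynomial-time test distinguishes $\mathbb P_0$ from $\mathbb P_1$.

This conjecture is introduced here, and we do not know how to derive it from Conjecture 1. The evidence for it is Proposition 4, which excludes polynomials up to degree of order $s^\eta$. It resembles the negative-spike assumption of Buhai, Ding and Tiegel (2024). We take $\nu>0$ because exactly noiseless discrete problems admit lattice algorithms (Gamarnik and Zadik, 2018).

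**Theorem 4.** Assume Conjecture 2. Fix $\alpha<1$, $\gamma\in(1,2)$, $\eta>0$ and $A_1\ge0$. Let $n=\lceil s^\gamma\rceil$, $d=s^3$, $0<a\le d^{A_1}\sigma$ and $R\ge a\sqrt s$. Consider the laws in the class with $s$ nonzero coefficients, all equal to $a$. No polynomial-time selector satisfies
$$\mathbb P(\hat{\mathcal S}\ne\mathcal S)\le\exp\{-s^\eta\,n\,(\sqrt n/s)^{1-\alpha}\}$$
uniformly over these laws for all large $s$.

Theorems 2 and 4 determine the error exponent of selection.

**Corollary 1.** Fix $\alpha\in(0,1]$, $\gamma\in(1,2)$ and $\zeta\in[0,\gamma/2)$. Let $n=\lceil s^\gamma\rceil$, $d=s^3$, $R=d\sigma$ and $\|\beta^*_{\mathcal S}\|_{\min}\ge\sigma s^{-\zeta}$. Let $e_{\rm stat}$ be the supremum of those $e_0$ for which some selector has worst-case error probability at most $\exp(-s^{e_0})$ for all large $s$. Define $e_{\rm poly}$ likewise for polynomial-time selectors. Then $e_{\rm stat}=\gamma-2\zeta$, and under Conjecture 2,
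$$e_{\rm poly}=\gamma-\max\{2\zeta,\ (1-\alpha)(1-\gamma/2)\}.$$

# Supplementary Material

## A Preliminaries

**Lemma 1.** Let $Y_1,\dots,Y_N$ be i.i.d. positive semidefinite matrices, and let $\mathcal M$ be any compact set of such matrices. With probability at least $1-e^{-z}$, there is $I\subseteq[N]$ with
$$|I^c|\le2z+2,\qquad \Big\|\sum_{i\in I}Y_i\Big\|_{\mathcal M}\le4\,\mathbb E\Big\|\sum_{i=1}^NY_i\Big\|_{\mathcal M}.$$

*Proof.* Let $\mathcal A$ be the set of samples on which $\|\sum_iY_i\|_{\mathcal M}$ is at most twice its mean, so that $\mathbb P(\mathcal A)\ge1/2$. Let $k$ be the minimum, over pairs of members of $\mathcal A$, of the number of coordinates at which the sample agrees with neither. Theorem 3.1.1 of Talagrand (1995) states that $\mathbb E2^k\le\mathbb P(\mathcal A)^{-2}$. Hence $k\le2z+2$ with probability at least $1-e^{-z}$. Delete those coordinates. The remaining sum is dominated by the total of two samples from $\mathcal A$. ∎

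**Lemma 2.** Let $F_i(x_i^\top u)$, $u\in\mathcal U$, be i.i.d. processes. Suppose that the random function $F_i$ is $\omega_i$-Lipschitz, vanishes at zero and is bounded by $T$, and that $\mathbb EF_i(x_i^\top u)^2\le V$ on $\mathcal U$. For $z\ge1$, with probability at least $1-e^{-z}$,
$$\sup_u\Big|\sum_i\{F_i(x_i^\top u)-\mathbb EF_i(x_i^\top u)\}\Big|\lesssim\mathbb E\sup_u\Big|\sum_i\epsilon_i\omega_ix_i^\top u\Big|+\sqrt{NVz}+Tz,$$
where the $\epsilon_i$ are independent random signs.

This is Bousquet's inequality combined with symmetrization and contraction; see Chapters 11 and 12 of Boucheron, Lugosi and Massart (2013).

The next lemma turns a sample with outliers into a rare sample from model (1).

**Lemma 3.** Let $Q$ be a law of $(x,y,j)$ with $j\in\{0,1,\dots\}$, and let $E$ be an event of positive probability determined by $(x,j)$. Put $\varepsilon=y-x^\top\beta^*$ and $e=\mathbb E_Q(\varepsilon\mid x,j)$. Suppose that on $E$, for some $M\ge1$,
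$$\mathbb E_Q(\varepsilon^2\mid x,j)+ne^2\le\sigma^2\ \text{ if }j=0,\qquad |\varepsilon|\le M\sigma\ \text{ if }j\ge1.$$
For any $L>0$, there is a law $P$ satisfying (1) whose $x$-marginal is that of $Q$ reweighted in proportion to $\mathbf 1_Ee^{-jL^\alpha}$. For every event $\mathcal F$ determined by the $n$ pairs $(x_i,y_i)$ and every $Z>0$,
$$Q^n(\mathcal F)\le nQ(E^c)+\frac{n\mathbb E_Qj}{Z}+4\exp\{Z(L^\alpha+\log2M^2)\}\,P^n(\mathcal F). \tag{8}$$

Suppose further that $Q(E,j=0)\ge1/2$. Suppose also that, given latent variables that include $j$, every unit projection $u^\top x$ is normal under $Q$, with variance at most one and absolute mean at most $1.1+Lj$. Then $P$ satisfies the tail bound of Condition 1 with $\sigma_x=6^{1/\alpha}$.

*Proof.* Draw $(x,j)$ from the reweighted law and $y$ from $Q(\cdot\mid x,j)$. Keep $y$ with probability $\pi_j$, where $\pi_0=1-1/n$ and $\pi_j=1/(2M^2)$ for $j\ge1$. Otherwise replace it by $x^\top\beta^*-\pi_je/(1-\pi_j)$. Given $(x,j)$, the new residual has mean zero and second moment
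$$\pi_j\mathbb E_Q(\varepsilon^2\mid x,j)+\pi_j^2e^2/(1-\pi_j)\le\sigma^2.$$

As measures, $P\ge\pi_je^{-jL^\alpha}\mathbf 1_EQ$. Consider samples that lie in $E^n$ and have $\sum_ij_i\le Z$. On them, the product of these factors is at least $\frac14\exp\{-Z(L^\alpha+\log2M^2)\}$. The union bound and Markov's inequality handle the other samples, which proves (8).

For the last claim, the normalizing constant is at least $1/2$, and $(1.1+Lj)^\alpha\le1.1+jL^\alpha$. Therefore
$$\mathbb E_Pe^{|u^\top x|^\alpha}\le2e^{2.1}\,\mathbb Ee^{|\mathsf N(0,1)|}\le2^6.$$
Jensen's inequality completes the proof. ∎

Inequality (8) also covers randomized procedures, by averaging over their internal randomness.

## B Proofs of Propositions

### B.1 Proof of Proposition 1

Put $\delta=\beta^*-b\in\mathcal U$, $T=\tau r$, $F(u)=\mathbb Ef_i(u)$ and $z=t+2\Lambda+2$. Then
$$TD=r\sigma_r\sqrt{ND}=N\sigma_r^2r^2/T,$$
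and (4) gives $zK^{1-\alpha}\lesssim D$. We choose $\kappa$ first, then $C_0$, then $C_1\ge\kappa$. Hidden constants may depend on $\kappa$ and, in Step 4, on $C_0$.

The function $f_i$ is $\omega_i$-Lipschitz in $x_i^\top u$ and vanishes at zero. Moreover,
$$\omega_i\le2\tau,\qquad \mathbb E(\omega_i^2\mid x_i)\lesssim\sigma_r^2\{1+(x_i^\top\delta/r)^2\}.$$
In particular, $\mathbb Ef_i(u)^2\lesssim\sigma_r^2r^2$ on $\mathcal U$.

*Step 1: the population loss.* We have $0\le h^2/2-\ell_{\kappa r}(h)\le h^4/(\kappa r)^2$ for real $h$. Also,
$$|\mathbb E\xi_ix_i^\top u-\delta^\top\Sigma u|\le\tau^{-1}\mathbb E(y-x^\top b)^2|x^\top u|\lesssim TD/N.$$
Hence, for $u\in\mathcal U$,
$$F(u)-F(\delta)\ge\tfrac12\rho_l\|u-\delta\|_2^2-C'r^2/\kappa^2-CTD/N, \tag{9}$$
where $C'$ does not depend on $\kappa$.

*Step 2: feasibility.* Let $Y_i=\omega_i^2x_ix_i^\top$, so that $\|\mathbb EY_i\|_2\lesssim\sigma_r^2$. Each entry of $Y_i$ is bounded by $4\tau^2B^2$ and has variance $\lesssim\tau^2\sigma_r^2$. Bernstein's inequality over the $d^2$ entries gives
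$$\mathbb E\Big\|\sum_iY_i\Big\|_{\mathcal M}\lesssim N\sigma_r^2+s\big(\tau\sigma_r\sqrt{N\Lambda}+\tau^2B^2\Lambda\big)\lesssim N\sigma_r^2K.$$
By Lemma 1, with probability at least $1-e^{-z}$ there is a set $I$ with $|I^c|\lesssim D$ and $\|\sum_{i\in I}Y_i\|_{\mathcal M}\lesssim N\sigma_r^2K$.

*Step 3: a uniform lower bound on $\Phi$.* Bernstein's inequality over the $d$ coordinates gives
$$\mathbb E\sup_{u\in\mathcal U}\Big|\sum_i\epsilon_i\omega_ix_i^\top u\Big|\lesssim r\sqrt s\,\big(\sigma_r\sqrt{N\Lambda}+\tau B\Lambda\big)\lesssim TD.$$
Apply Lemma 2 to $\psi_T(f_i)$ and to $\chi(f_i)$, where $\chi(h)=\min\{T,(-2h-T)_+\}$. Note that $T\mathbf 1\{h<-T\}\le\chi(h)\le4h^2/T$. With probability at least $1-2e^{-z}$, uniformly on $\mathcal U$,
$$\Big|\sum_i\psi_T(f_i(u))-NF(u)\Big|\lesssim TD,\qquad \#\{i:f_i(u)<-T\}\lesssim D. \tag{10}$$
For large $C_0$, the weights $w_i=\mathbf 1\{i\in I,\ f_i(u)\ge-T\}$ thus belong to $\mathcal W$. Consequently,
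$$\Phi(u)\ge\sum_i\psi_T(f_i(u))-C_0DT\ge NF(u)-CTD. \tag{11}$$

*Step 4: an upper bound at $\delta$.* Let $H_i$ be $f_i(\delta)$ clipped to the asymmetric interval $[-T,KT]$. Then
$$f_i(\delta)\le H_i+\omega_i^2(x_i^\top\delta)^2/(KT).$$
Since $\delta\delta^\top/r^2\in\mathcal M$ and $H_i\ge-T$, every $w\in\mathcal W$ satisfies
$$\sum_iw_if_i(\delta)\le\sum_iH_i+C_0DT+C_0N\sigma_r^2r^2/T=\sum_iH_i+2C_0TD.$$
Also, $N\mathbb EH_i\le NF(\delta)+CTD$.

With $g=x_i^\top\delta/r$, we have
$$|H_i|\le2T\min(|g|,K)\le2TK^{1-\alpha}|g|^\alpha.$$
By Condition 1, for integers $k\ge2$,
$$\mathbb E|H_i|^k\lesssim\sigma_r^2r^2(2TK^{1-\alpha})^{k-2}\,\mathbb E\{(1+g^2)g^2|g|^{\alpha(k-2)}\}\lesssim k!\,\sigma_r^2r^2(CTK^{1-\alpha})^{k-2}.$$
Bernstein's inequality now yields, with probability at least $1-e^{-z}$,
$$\sum_i(H_i-\mathbb EH_i)\lesssim r\sigma_r\sqrt{Nz}+TK^{1-\alpha}z\lesssim TD.$$
Thus $\Phi(\delta)\le NF(\delta)+CTD$.

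*Conclusion.* Together with (11), this gives
$$F(\hat u)-F(\delta)\lesssim TD/N\le2r^2/C_1.$$
By (9), $\|\hat u-\delta\|_2\le r/4$ when $\kappa$ and then $C_1$ are large. Since $b^+$ is a nearest $s$-sparse vector to $b+\hat u$, we obtain $\|b^+-\beta^*\|_2\le r/2$. The failure probability is at most $4e^{-z}\le e^{-t-2\Lambda}$. ∎

### B.2 Proof of Proposition 2

Write $k=|A|$. Condition on the past, and suppose that $\|u_l\|_2\le3/\rho_l$. Then $\|\mathbb Ez_iz_i^\top\|_2\lesssim1$ and $\mathbb E\max_i\|z_i\|_2^2\lesssim kB^4$. The matrix Rosenthal inequality (Tropp, 2016) states that
$$\mathbb E\Big\|\sum_iz_iz_i^\top\Big\|_2\lesssim m_1\|\mathbb Ez_1z_1^\top\|_2+\log(2k)\,\mathbb E\max_i\|z_i\|_2^2.$$
The right side is $\lesssim m_1$. By Lemma 1, (6) is feasible except with probability $e^{-C_2t'}$. Here $C_2$ may be any fixed constant, provided the constant in (6) is large enough.

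Let $\zeta_l=m_1^{-1}\sum_iw_iz_i-\Sigma_{AA}u_l$ and $T=\sqrt{m_1/t'}$. For every feasible $w$ and unit vector $h$,
$$m_1|h^\top\zeta_l|\le\Big|\sum_i\{\psi_T(h^\top z_i)-\mathbb E\psi_T(h^\top z_i)\}\Big|+Ct'T+Cm_1/T.$$
Apply Lemma 2 over all unit $h$, and Bernstein's inequality for one prescribed $h$. Except with probability $3e^{-C_2t'}$ in total,
$$\|\zeta_l\|_2\le C\sqrt{(k+t')/m_1}\le1,\qquad |h^\top\zeta_l|\lesssim\sqrt{t'/m_1}. \tag{12}$$

Put $u^*=\Sigma_{AA}^{-1}e_j$ and $V=I-\Sigma_{AA}/\rho_u$, so that $\|V\|_2\le1-\rho_l/\rho_u$. The recursion gives
$$u_l-u^*=-V^lu^*-\rho_u^{-1}\sum_{i<l}V^{l-1-i}\zeta_i.$$
The first bound in (12) therefore maintains $\|u_l\|_2\le3/\rho_l$ by induction.

The vector $q=\mathbb E(x_Ax^\top)(\beta^*-b)$ is nonrandom, and $\|q\|_2\lesssim\sigma/\sqrt{\log n}$. Use the second bound in (12) on block $i$ in the direction $V^{J_0-1-i}q$. This gives
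$$|q^\top(u_{J_0}-u^*)|\lesssim\|q\|_2\big(n^{-1}+\sqrt{t'/m_1}\big)\lesssim\sigma\sqrt{t'/m}.$$

Because $b$ is supported on $A$, we have $q^\top u^*=\beta_j^A-b_j$. The variables in the final median-of-means have conditional mean $q^\top u_{J_0}$ and variance $\lesssim\sigma^2$. With $\lceil8C_2t'\rceil$ groups, their median-of-means has error $\lesssim\sigma\sqrt{t'/m}$ except with probability $e^{-C_2t'}$, by the Chebyshev and Hoeffding inequalities. Finally, $(3J_0+1)e^{-C_2t'}\le e^{-t'}$ for large $C_2$, since $t'\ge\log n$. ∎

### B.3 Proof of Proposition 3

Let $\Gamma$ be the Schur complement of $\Sigma_{AA}$ in $\Sigma$. Its eigenvalues lie in $[\rho_l,\rho_u]$. Put $M=\mathcal S\setminus A$ and $q=\Gamma\beta^*_{A^c}$. Then
$$\mu(A)=q^\top\beta^*_{A^c}\le\rho_u\|\beta_M^*\|_2^2,\qquad \theta_j:=\beta_j^{A\cup\{j\}}=q_j/\Gamma_{jj}.$$
Since $q_M=\Gamma_{MM}\beta_M^*$, we have $\|\theta_M\|_2\ge(\rho_l/\rho_u)\|\beta_M^*\|_2$.

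Let $J\subseteq A^+$ index the $|M|$ largest values of $|\hat\theta_j|$. By the beta-min condition,
$$\|\theta_J\|_2\ge\|\theta_M\|_2-2\lambda\sqrt{|M|}\ge\frac{\rho_l}{2\rho_u}\|\beta_M^*\|_2.$$
Adding $J$ to $A$ decreases $\mu$ by
$$q_J^\top\Gamma_{JJ}^{-1}q_J\ge\rho_l^2\|\theta_J\|_2^2/\rho_u\ge(\rho_l/\rho_u)^4\mu(A)/4.$$
Adding further indices cannot increase $\mu$. ∎

### B.4 Proof of Proposition 4

Let $h_k$ be the orthonormal Hermite polynomials and put $c_k=\mathbb Eh_k(\theta_1)$. Then $c_0=1$ and $c_1=0$. Given $v$,
$$\mathbb E_1e^{u^\top z_1-\|u\|_2^2/2}=\sum_kc_k(u^\top v)^k/\sqrt{k!}.$$
Expand $f$ in the Hermite basis and use the multinomial theorem, as in Mao and Wein (2021). With $v'$ an independent copy of $v$, this gives
$$(\mathbb E_1f-\mathbb E_0f)^2\le\operatorname{Var}_0f\sum_{m=2}^{\deg f}\mathbb E(v^\top v')^m\sum_{k_1+\dots+k_n=m}\prod_ic_{k_i}^2. \tag{13}$$

Mehler's formula reads
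$$\sum_kh_k(\theta)^2r^k=(1-r^2)^{-1/2}e^{\theta^2r/(1+r)}.$$
Taking $r=1/(2M^2)$ shows that $h_k(\theta)^2\le2(2M^2)^k$ whenever $|\theta|\le M$ and $M\ge2$. Use $M=2$ on $\{J_1=0\}$ and $M=L$ on $\{J_1=1\}$. For $k\ge2$, we obtain
$$c_k^2\le4\cdot8^k+4L^{-2}(2L^2)^k\le8L^{-2}(2L^2)^k.$$
With $r=1/(L\sqrt n)$, it follows that $\sum_kc_k^2r^k\le1+64/n$. The inner sum in (13) is therefore at most $e^{64}(L\sqrt n)^m$.

The $i$th factorial moment of the overlap $s\,v^\top v'$ is at most $(s^2/d)^i\le s^2/d$. Hence $\mathbb E(v^\top v')^m\le(s^2/d)(m/s)^m$. Since $mL\sqrt n/s\le1/2$, the sum in (13) is at most $e^{64}s^2/d$. ∎

## C Proofs of Theorems

### C.1 Proof of Theorem 1

Split the sample into $\lceil\log_2(R\sqrt n/\sigma)\rceil\le2\Lambda$ blocks of a common size $N$, so that $N\gtrsim n/\Lambda$. Start from $b=0$ and $r=R$. While $r\ge C_1\sigma\sqrt{D/N}$, apply Proposition 1 to a fresh block and halve $r$.

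The stopping level exceeds $\sigma/\sqrt n$, so there are enough blocks. The total failure probability is at most $2\Lambda e^{-t-2\Lambda}\le e^{-t}$. The final error is at most $C_1\sigma\sqrt{D/N}$, as claimed.

Without the time constraint, take $D=(B\Lambda)^2(s+t)$ and minimize $\sum_i\psi_T(f_i(u))$ over $\mathcal U$ in place of (5). Inequality (9) and the first bound in (10) remain valid with this $D$. They give the same contraction. ∎

### C.2 Proof of Theorem 2

Divide the sample into thirds. On the first, Theorem 1 gives an $s$-sparse pilot with $\|b-\beta^*\|_2\le\sigma/\sqrt{\log n}$, except with probability $e^{-t-2}$. Condition on such a pilot.

Divide the second third into $G=\lceil C\log n\rceil$ blocks of size $m$. Starting from $A=\operatorname{supp}(b)$, perform one forward step on each block. In that step, estimate all the $\beta_j^{A\cup\{j\}}$ by Proposition 2 with
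$$t'=\log(4nd)+2(t+2)/G.$$
Since $|A|\le s(G+1)$, the required sample size condition holds. Call a round successful if all its errors are at most
$$\lambda=C\sigma\sqrt{t'/m}\asymp\sigma\sqrt{\{t+\log n\log(nd)\}/n}.$$

Given the past, a round fails with probability at most $\frac14e^{-2(t+2)/G}$. The probability that at least half of the rounds fail is therefore at most
$$2^G\big(\tfrac14e^{-2(t+2)/G}\big)^{G/2}=e^{-t-2}.$$
Initially $\mu(A)\le\rho_u\sigma^2$, and a failed round cannot increase $\mu(A)$. By Proposition 3, for a large constant in $G$ the final set satisfies
$$\rho_l\|\beta^*_{A^c}\|_2^2\le\mu(A)<\rho_l\sigma^2/n.$$
The beta-min condition forces $\mathcal S\subseteq A$, and hence $\beta^A=\beta^*$.

On the last third, apply Proposition 2 to every $j\in A$ with $t'=t+2+\log(nd)$. Except with probability $e^{-t-2}$, all errors are at most $\lambda$. Retaining the estimates that exceed $\lambda$ in absolute value then gives exactly $\mathcal S$. The three failure probabilities sum to less than $e^{-t}$.

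Only the pilot uses the last term of $\Delta$. The second assertion thus follows from that of Theorem 1. ∎

### C.3 Proof of Theorem 3

It suffices to treat small $\eta$. Constants may now depend on all the fixed exponents. We have $\Delta\asymp s^{\gamma'}$ for some $\gamma'\in(1,2)$. Set
$$L=s/\sqrt\Delta,\quad N=\lfloor s^{-\eta}\Delta\rfloor,\quad k=\lfloor s^{-\eta}\sqrt N\rfloor,\quad q=1/(kL),\quad \mu=1/\log s.$$
Then $L\to\infty$ and $t\asymp\Delta L^{\alpha-1}$.

Take an instance of the problem in Conjecture 1. In the planted case, condition on its row set $\mathcal K$ and column set $\mathcal S$, and put $v=\mathbf 1_{\mathcal S}/\sqrt s$. Distributional statements in Steps 1–3 hold up to total variation distance $o(1)$.

*Step 1: Gaussianization.* Let $\phi$ be the standard normal density. Let $\phi_1$ be the density of $\mathsf N(\sqrt2\mu,1)$ conditioned to be at most $(\log s)/3$. For large $s$, $\phi_1\le2\phi$.

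Replace each one by a draw from $\phi_1$ and each zero by a draw from $2\phi-\phi_1$. A fair bit becomes standard normal. A planted bit becomes $\mathsf N(\sqrt2\mu,1)$, up to a superpolynomially small error.

Add and subtract an independent standard Gaussian matrix, and divide by $\sqrt2$. This produces two independent matrices $G_+,G_-$ with independent normal entries of unit variance. Their mean is $\mu\mathbf 1_{\mathcal K}\mathbf 1_{\mathcal S}^\top$ in the planted case and zero otherwise.

*Step 2: an imbalanced mixture.* Let $W$ be an $N\times N$ matrix of independent $\mathrm{Bernoulli}(q)$ variables, and put
$$O=(q\mathbf 1\mathbf 1^\top-W)/(\sqrt{Nq}\,\log s).$$
Since $Nq\gtrsim s^{\eta/2}$, the matrix Bernstein inequality gives $\mathbb P(\|O\|_2>1)\le2Ne^{-(\log s)^2/4}$ for large $s$. Outside that event, form $OG_++(I-OO^\top)^{1/2}G'$ with a fresh standard Gaussian matrix $G'$.

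In the planted case, the rows of this matrix are i.i.d., with
$$z\mid J\sim\mathsf N\{c(1-LJ)v,\ I_d\},\qquad J\sim\mathrm{Bin}(k,q),$$
where
$$c=\frac{\mu\sqrt s}{L\sqrt{Nq}\log s}\asymp\frac{s^{-\eta/4}}{\log^2s}.$$

*Step 3: regression data.* Put $p=N/(2n)$. For each of $n$ observations, draw $I\sim\mathrm{Bernoulli}(p)$, $\xi\sim\mathrm{Unif}[-1,1]$ and $g_0\sim\mathsf N(0,I_d)$ independently. If $I=0$, set $(x,y)=(g_0,0)$. If $I=1$, take an unused row $z$ and set
$$x=\xi z+\sqrt{1-\xi^2}\,g_0,\qquad y=\tau h(\xi),$$
with $\tau$ and $h$ specified below. There are enough rows with probability $1-o(1)$.

Let $Q$ be the resulting law of $(x,y,j)$, where $j=IJ$. Given the latent variables, $x\sim\mathsf N\{I\xi c(1-LJ)v,\ I_d\}$.

*Step 4: a linear conditional mean.* The probability $p'=Q(I=1\mid j=0)$ is known to the reduction and lies in $[p/2,p]$. Given $j=0$, the variable $g=v^\top x$ has density $\phi(g)m(g)$, where
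$$m(g)=1-p'+p'\,\mathbb Ef_g(\xi)\ge\tfrac12,\qquad f_g(\xi)=e^{c\xi g-c^2\xi^2/2}.$$
Define the linear functional
$$\mathcal Af=(1-p')f'(0)+p'\,\mathbb E\{f'(\xi)+c^2\xi f(\xi)\}.$$
Direct differentiation gives $\mathcal Af_g=cg\,m(g)$.

For a fixed integer $H$, let $h$ be the polynomial of degree at most $H$ such that $\mathbb Eh(\xi)f(\xi)=\mathcal Af$ for all polynomials $f$ of degree at most $H$. By finite dimensionality, $\sup_{[-1,1]}|h|\le C_H$ for some $C_H\ge1$, uniformly in $p',c\in[0,1]$. Set
$$\tau=\sigma/(3C_H\sqrt p),\qquad \beta^*=\tau p'c\,v.$$

Suppose $|g|\le\log s$. The entire function $f_g$ is bounded by $e^{3/2}$ on the complex disc of radius $1/(c\log s)$. By Cauchy's estimates, its Taylor remainder after degree $H$ is $O\{(c\log s)^{H+1}\}$ in $C^1[-1,1]$. Hence
$$\mathbb E_Q(y\mid x,j=0)=\frac{\tau p'\,\mathbb Eh(\xi)f_g(\xi)}{m(g)}=x^\top\beta^*+O\{\sigma(c\log s)^{H+1}\}.$$
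Choose $H$ so that this remainder is $o(\sigma/n)$. Since $f_g\le2$ on $[-1,1]$, we also have $\mathbb E_Q(y^2\mid x,j=0)\le4\sigma^2/9$. Finally,
$$\sigma\ge\|\beta^*\|_2\gtrsim\sigma\,\frac{s^{-3\eta/4}}{\log^2s}\sqrt{\Delta/n}. \tag{14}$$

*Step 5: change of measure.* Take
$$E=\{j=0,\ |g|\le\log s\}\cup\{j\ge1,\ |g|\le n\}.$$
Since $Lk\le s=o(n)$, Gaussian tails give $nQ(E^c)\to0$. On $E$ we have $|y-x^\top\beta^*|\le3n\sigma$. By Step 4, Lemma 3 therefore applies with $M=3n$.

Under the resulting law $P$, the component of $x$ orthogonal to $v$ is still standard Gaussian and independent of $g$. Moreover,
$$\mathbb E_Pg^2\ge\mathbb E_Q(g^2;\ E,\ j=0)\ge1/2$$
for large $s$. Thus $P$ satisfies Condition 1.

Now $n\mathbb E_Qj=N/(2L)$. With $Z=(N/L)\log s$,
$$Z(L^\alpha+\log2M^2)\lesssim s^{-\eta}t\log^2s=o(t).$$
By (8), a procedure that fails with probability at most $e^{-t}$ under $P^n$ fails with probability $o(1)$ under $Q^n$.

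*Step 6: detection.* In case (ii), (14) shows that the beta-min condition holds. The procedure then returns $\hat{\mathcal S}$ with $|\hat{\mathcal S}\cap\mathcal S|\ge s/2$.

In case (i), (14) gives $\|\hat\beta-\beta^*\|_2\le\|\beta^*\|_2/4$. Let $\hat{\mathcal S}$ index the $s$ largest absolute entries of $\hat\beta$. Pair each missed index with a false one. Each pair contributes at least $\|\beta^*\|_2^2/(2s)$ to the squared error, so at most $s/8$ indices are missed.

Declare the instance planted if
$$\max_i\ s^{-1/2}\sum_{l\in\hat{\mathcal S}}(G_-)_{il}>\log s.$$
Under the null, $G_-$ is independent of $\hat{\mathcal S}$, so this event has probability $o(1)$. In the planted case, a planted row has conditional mean at least $\mu\sqrt s/2$ and variance one, so the event has probability $1-o(1)$. This contradicts Conjecture 1. ∎

### C.4 Proof of Theorem 4

We may assume $\eta<1-\gamma/2$. Take $n+1$ observations from the testing problem (7), with $L=s^{1-\eta/2}/\sqrt n$ and $\nu=d^{-A_1-1}$. For $i\le n$, draw independent random signs $\xi_i$ and set
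$$x_i=\xi_iz_i,\qquad y_i=a\sqrt s\,\xi_i.$$

Under $\mathbb P_1$, condition on $v$, and put $\beta^*=a\sqrt s\,v$ and $j=J$. The residual is $a\sqrt s\,\xi(1-\theta)$. For large $s$, its absolute value is at most $a\sqrt s\,\nu\le\sigma/\sqrt{n+1}$ if $j=0$, and at most $d^{A_1+1}\sigma$ if $j=1$.

Lemma 3 applies with $E$ the whole space and $M=d^{A_1+1}$. The resulting law $P$ satisfies Condition 1, because $\mathbb E_P\theta^2\ge1/2$ and the orthogonal component remains independent standard Gaussian.

With $Z=(n/L)\log s$,
$$Z(L^\alpha+\log2M^2)\lesssim s^{\eta/2}\,n\,(\sqrt n/s)^{1-\alpha}\log^2s.$$
By (8), a selector with the stated guarantee finds $\mathcal S$ under $\mathbb P_1$ with probability $1-o(1)$.

Declare $\mathbb P_1$ if $|\hat{\mathcal S}|=s$ and $|s^{-1/2}\mathbf 1_{\hat{\mathcal S}}^\top z_{n+1}-1|\le\nu$. This event has probability $O(\nu)$ under $\mathbb P_0$, and at least $1-1/L-o(1)$ under $\mathbb P_1$. This contradicts Conjecture 2. ∎

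### C.5 Proof of Corollary 1

Take $t=s^{e_0}$ in Theorem 2. Its unrestricted version applies when $e_0<\gamma-2\zeta$. Its polynomial-time version additionally needs $2(e_0+1-\alpha)/(3-\alpha)<\gamma$, that is, $e_0<\gamma-(1-\alpha)(1-\gamma/2)$.

Conversely, let $a=\sigma s^{-\zeta}$. Consider standard Gaussian covariates, $\mathsf N(0,\sigma^2)$ noise, and $\beta^*\in\{ae_1,ae_2\}$. The two sample laws have Kullback–Leibler divergence $na^2/\sigma^2$. By the Bretagnolle–Huber inequality, every selector errs with probability at least $\frac14e^{-na^2/\sigma^2}$ under one of them. Hence $e_{\rm poly}\le e_{\rm stat}\le\gamma-2\zeta$.

For $\alpha<1$, Theorem 4 supplies the other upper bound on $e_{\rm poly}$. ∎

## References

Balakrishnan, S., Du, S. S., Li, J. and Singh, A. (2017). Computationally efficient robust sparse estimation in high dimensions. *COLT*.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

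Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.

Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

Cherapanamjeri, Y., Hopkins, S. B., Kathuria, T., Raghavendra, P. and Tripuraneni, N. (2020). Algorithms for heavy-tailed statistics: Regression, covariance estimation, and beyond. *STOC*; arXiv:1912.11071.

Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* **44**.

Diakonikolas, I., Kane, D. M., Lee, J. C. H. and Pensia, A. (2022). Outlier-robust sparse mean estimation for heavy-tailed distributions. arXiv:2211.16333.

Diakonikolas, I., Kane, D. M. and Pensia, A. (2020). Outlier robust mean estimation with subgaussian rates via stability. *NeurIPS*.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*; arXiv:1611.03473.

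Gamarnik, D. and Zadik, I. (2018). High dimensional linear regression using lattice basis reduction. *NeurIPS*.

Georgiev, K. and Hopkins, S. B. (2022). Privacy induces robustness: Information-computation gaps and sparse mean estimation. *NeurIPS*.

Lecué, G. and Lerasle, M. (2020). Robust machine learning by median-of-means: Theory and practice. *Ann. Statist.* **48**.

Liu, C.-H. and Novikov, G. (2024). Robust sparse regression with non-isotropic designs. arXiv:2410.23937.

Lugosi, G. and Mendelson, S. (2019). Regularization, sparse recovery, and median-of-means tournaments. *Bernoulli* **25**.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* **43**.

Mao, C. and Wein, A. S. (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

Pan, X., Sun, Q. and Zhou, W.-X. (2021). Iteratively reweighted $\ell_1$-penalized robust regression. *Electron. J. Stat.* **15**; arXiv:1907.04027.

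Sasai, T. and Fujisawa, H. (2024). Sparse linear regression when noises and covariates are heavy-tailed and contaminated by outliers. arXiv:2408.01336.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* **81**.

Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: An elementary approach. In *High Dimensional Probability VII*.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* **76**.

Zhang, T. (2011). Sparse recovery with orthogonal matching pursuit under RIP. *IEEE Trans. Inform. Theory* **57**.

Zhou, K., Zhang, X., Zhang, W. and Wang, D. (2026). Two-stage robust sparse gradient methods for regression under heavy-tailed designs. arXiv:2601.05669.
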